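# The Price of Temporal Variability Is a Vector Balancing Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit online algorithms have static regret at most linear in the temporal variability of the losses, with no smoothness assumption. The lower bound that accompanies this guarantee lets the Lipschitz constant grow with the variability. We determine how far the guarantee can be improved when the Lipschitz constant is fixed, for **every convex domain in $\mathbb R^d$ and every norm**. For a variability budget $B$ and a long horizon, the minimax regret is $\min\{B,\sqrt{\kappa B}\}$ up to a factor $O(\ln^{3/4}d)$. Here $\kappa$ measures the largest cube in a projection of the domain. Up to a logarithm, it is the vector balancing constant of discrepancy theory. One-sided variability costs at most a further factor $O(\sqrt{\ln T})$. The main step turns the absence of large cubes into a perturbation that is insensitive to all gradients at once. For all pairs of $p$-norms, we obtain the rate under two-sided variability up to universal constants.

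## 1 Introduction

In online convex optimization, a learner repeatedly selects a point $x_t$ from a convex set $K\subset\mathbb R^d$ and then observes a convex loss $\ell_t$. After $T$ rounds, its regret against $u\in K$ is
$$R_T(u)\triangleq\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big).$$
Slowly changing losses should be easier to learn. Their change can be measured by the one-sided or the two-sided *temporal variability*,
$$V_T\triangleq\sum_{t=2}^T\max_{x\in K}\big(\ell_t(x)-\ell_{t-1}(x)\big),\qquad \bar V_T\triangleq\sum_{t=2}^T\max_{x\in K}|\ell_t(x)-\ell_{t-1}(x)|.$$

Campolongo and Orabona [1] showed that their algorithm AdaImplicit has regret $O(1+V_T)$. They also proved a lower bound of $V_T$, using a single loss whose slope is proportional to $V_T$. Their upper bound holds on every bounded domain and in every norm. This leaves a question for Lipschitz losses: in which geometries is the linear dependence necessary, and what replaces it in the others?

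The answer comes from discrepancy theory. Let $\beta$ be the smallest number such that any list of admissible gradients can be given signs so that their signed sum, viewed as a linear function, varies by at most $\beta$ over $K$. We prove that, up to logarithmic factors and for long horizons,
$$\text{minimax regret with variability at most }B\ \approx\ \min\{B,\sqrt{\beta B}\}.$$
So the bound of [1] is essentially optimal until the variability reaches $\beta$, and can be improved quadratically afterwards. Theorem 6.5 is the precise statement.

Our first step (Sections 4 and 5) bounds the regret of an averaged perturbed leader through the directional derivatives of its noise density. Our main contribution (Section 6) is that, in any geometry, either a good density exists or the domain has a projection containing a large cube. Such a cube gives the matching lower bound. Section 7 works out examples.

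## 2 Related Work

**Temporal Variability.** The quantity $\bar V_T$ is due to Besbes et al. [2]. The guarantee of [1] has been extended to dynamic regret [3], parameter-free mirror descent [4] and generalized implicit FTRL [5]. These bounds remain linear in the variability. Optimistic methods [6] give square-root bounds in terms of the variation of the gradients. For non-smooth losses, that variation can be of order $T$ even when $\bar V_T$ is tiny.

Recent geometric results concern other problems. Sakaue [7] bounds small-loss regret through a width of the domain, with matching lower bounds for several families of domains. Bullins et al. [8] use sequential fat-shattering to study oracle complexity. We are not aware of an earlier characterization, for general domains and norms, of the regret under temporal variability.

**Perturbations.** Our algorithm averages an optimistic version of Follow the Perturbed Leader [9, 10]. Its stability proof is the integration by parts used for Steiner points in convex body chasing [11]. Its tuning follows the scheme of [1]. Squared Dirichlet eigenfunctions have been used as shift-insensitive densities in work on foams and random partitions [12, 13].

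**Discrepancy.** Dadush et al. [14] approximate vector balancing constants by a volumetric quantity within $O(\ln d)$, and by the best Gaussian factorization within $O(\ln^{5/2}d)$. The latter is the closest predecessor of Theorem 6.3, which uses non-Gaussian densities and loses $O(\ln^{3/2}d)$. Guo, Fang and Lu [15] use densities with small directional derivatives to construct signings. We go in the opposite direction. Our proof combines entropy theorems [16, 17] with the small-ball method of Kuelbs and Li [18].

## 3 Definitions

Let $K\subset\mathbb R^d$ be compact and convex. By passing to its affine hull, we assume it has non-empty interior. Fix any norm $\|\cdot\|$, let $G$ be the unit ball of the dual norm, and let $D$ be the diameter of $K$. The letters $c,C$ denote positive universal constants that may change from line to line.

Losses are convex and 1-Lipschitz, so they have a subgradient in $G$ at every point of $K$. We normalize them to vanish at a fixed point of $K$, so that $|\ell_t|\le D$. Subtracting constants in this way changes neither the regret nor the bound of [1], and at most doubles $\bar V_T$. The guarantee of AdaImplicit then gives
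$$R_T(u)\le 2V_T+4D.\tag{1}$$
We write $\mathcal R_T(B)$ for the minimax expected regret of randomized learners over sequences with $V_T\le B$. We write $\bar{\mathcal R}_T(B)$ for the same quantity under $\bar V_T\le B$. Clearly $\bar{\mathcal R}_T(B)\le\mathcal R_T(B)$.

The *width* $w(z)\triangleq\max_{x,y\in K}\langle z,x-y\rangle$ is a norm. The *vector balancing constant* is
$$\beta\triangleq\sup_{n}\ \sup_{g_1,\dots,g_n\in G}\ \min_{s\in\{\pm1\}^n}w\Big(\sum_i s_ig_i\Big).$$
We say that $g_1,\dots,g_k\in G$ *expose a box* with sides $a_1,\dots,a_k>0$ if the set $\{(\langle g_i,x\rangle)_{i\le k}:x\in K\}$ contains a translate of $\prod_i[0,a_i]$. This forces $k\le d$ and $a_i\le D$. The *cube constant* is
$$\kappa\triangleq\sup\{k\varepsilon:\ \text{some }g_1,\dots,g_k\in G\text{ expose a cube of side }\varepsilon\}.$$
We have $D\le\kappa\le dD$.

Finally, a probability density $\pi$ is *$\chi$-flat* if it is $C^\infty$, vanishes outside $\{w\le1\}$, and satisfies
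$$\int|\partial_g\pi|\le\chi\qquad\text{for all }g\in G.$$

## 4 Perturbed Leaders with Full Losses

For a continuous convex function $F$ on $K$, define
$$M_F(z)\triangleq\min_{x\in K}\ F(x)+\langle z,x\rangle.$$
This function is concave and Lipschitz. For almost every $z$, the minimizer is unique and equals $\nabla M_F(z)$. Given a $\chi$-flat density $\pi$ and $Z\sim\pi$, let $s_\lambda(F)\triangleq\mathbb E[\nabla M_F(\lambda Z)]\in K$ be the mean minimizer. Integration by parts gives
$$\langle g,s_\lambda(F)\rangle=-\frac1\lambda\int M_F(\lambda z)\,\partial_g\pi(z)\,dz.\tag{2}$$
The right side involves only values of $M_F$. This is why no smoothness of the losses is needed.

> **Algorithm 1: Averaged optimistic perturbed leader**
>
> **Require:** a density $\pi$ and $\lambda_1>0$. Set $\ell_0=F_0=0$.
>
> For $t=1,\dots,T$:
> 1. Output $x_t=s_{\lambda_t}(F_{t-1}+\ell_{t-1})$.
> 2. Receive $\ell_t$ and set $F_t=F_{t-1}+\ell_t$.
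> 3. Choose $\lambda_{t+1}\ge\lambda_t$.

The algorithm is deterministic. For its analysis, put $v_t=\max_K(\ell_t-\ell_{t-1})$, $\bar v_t=\max_K|\ell_t-\ell_{t-1}|$, and
$$h_t(z)=M_{F_t}(\lambda_tz)-M_{F_{t-1}+\ell_{t-1}}(\lambda_tz).$$
Note that $\min_K(\ell_t-\ell_{t-1})\le h_t\le v_t$.

**Lemma 4.1.** *Let $g_t\in G$ be a subgradient of $\ell_t$ at $x_t$. For every $u\in K$,*
$$R_T(u)\le\lambda_T+\sum_{t=1}^T\min\Big\{2\bar v_t,\ \frac1{\lambda_t}\int h_t\,\partial_{g_t}\pi\Big\}.$$

*Proof.* Let
$$\Phi_t(\lambda)=\mathbb E\min_{x\in K}\Big[F_t(x)+\lambda\big(\langle Z,x\rangle-\min_{y\in K}\langle Z,y\rangle\big)\Big].$$
The factor multiplying $\lambda$ lies in $[0,1]$. Hence $\Phi_t$ is non-decreasing, $\Phi_0=0$, and $\Phi_T(\lambda)\le F_T(u)+\lambda$. Setting $\delta_t=\ell_t(x_t)-\Phi_t(\lambda_t)+\Phi_{t-1}(\lambda_t)$ and summing, we obtain $R_T(u)\le\lambda_T+\sum_t\delta_t$.

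For convex $F$ and $f$, the difference $M_{F+f}(z)-M_F(z)$ is at least the value of $f$ at the minimizer defining $M_{F+f}(z)$. By Jensen's inequality,
$$\mathbb E\big[M_{F+f}(\lambda Z)-M_F(\lambda Z)\big]\ge f\big(s_\lambda(F+f)\big).$$
Take $F=F_{t-1}$. The choice $f=\ell_{t-1}$ gives
$$\delta_t\le\ell_t(x_t)-\ell_{t-1}(x_t)-\mathbb E h_t(Z)\le2\bar v_t.$$
The choice $f=\ell_t$, followed by (2), gives
$$\delta_t\le\ell_t(x_t)-\ell_t(s_{\lambda_t}(F_t))\le\langle g_t,x_t-s_{\lambda_t}(F_t)\rangle=\frac1{\lambda_t}\int h_t\,\partial_{g_t}\pi.\qquad\square$$

## 5 Two Regret Bounds

**First Regret: Two-Sided Variability.** Here the algorithm needs to know neither the horizon nor the variability.

**Theorem 5.1.** *Let $\pi$ be $\chi$-flat. Set $\lambda_1=D$ and $\lambda_{t+1}=\lambda_t+\bar v_t\min\{2,\chi/\lambda_t\}$. Then*
$$R_T(u)\le2\min\Big\{3D+2\bar V_T,\ \sqrt{D^2+6\chi(D+\bar V_T)}\Big\}.$$

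*Proof.* Since $|h_t|\le\bar v_t$, the $t$-th summand in Lemma 4.1 is at most $\lambda_{t+1}-\lambda_t$. Thus $R_T(u)\le2\lambda_{T+1}$. We also have $\sum_{t\ge1}\bar v_t\le D+\bar V_T$, which gives the first bound. For the second, use $\bar v_t\le2D\le2\lambda_t$ to get
$$\lambda_{t+1}^2-\lambda_t^2\le2\chi\bar v_t+2\bar v_t\cdot\frac{\chi\bar v_t}{\lambda_t}\le6\chi\bar v_t,$$
and sum over $t$. $\square$

**Second Regret: One-Sided Variability.** The quantity $V_T$ can be much smaller than $\bar V_T$, because the losses may decrease in a different region in each round. To handle this, we need $|\partial_g\pi|$ to be bounded pointwise by a multiple of $\pi$, up to a small error. Averaging independent perturbations achieves this (proof in Appendix A).

**Lemma 5.2.** *Let $\pi$ be $\chi$-flat, let $\pi_r$ be the density of the average of $r$ independent samples from $\pi$, and let $\Lambda=8r\chi$. For every $g\in G$,*
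$$\int\big(|\partial_g\pi_r|-\Lambda\pi_r\big)_+\le\Lambda e^{-r/8}.$$

**Theorem 5.3.** *Run Algorithm 1 with $\pi_r$, where $r=\lceil8\ln(2T)\rceil$, and with the constant scale $\lambda=\sqrt{\Lambda(B+5D)}$. If $V_T\le B$, then*
$$R_T(u)\le2\sqrt{\Lambda(B+5D)}.$$

*Proof.* The density $\pi_r$ is smooth and supported in $\{w\le1\}$, so Lemma 4.1 applies. Let $\Delta_t=v_t-h_t$. Then $0\le\Delta_t\le2D$ and $\Delta_1\le D$. Since $\int\partial_g\pi_r=0$, Lemma 5.2 gives
$$\int h_t\,\partial_{g_t}\pi_r\le\int\Delta_t|\partial_{g_t}\pi_r|\le\Lambda\Big(\mathbb E\Delta_t(Z)+\frac{2D}T\Big).$$

Fix $z$ and put $m_t=M_{F_t}(\lambda z)-M_{F_{t-1}}(\lambda z)\in[-D,D]$. For $t\ge2$, the function $F_{t-1}$ is the average of $F_{t-2}$ and $F_{t-1}+\ell_{t-1}$. Concavity of $F\mapsto M_F(\lambda z)$ therefore implies $h_t(z)\ge m_t-m_{t-1}$. Consequently,
$$\sum_{t=1}^T\Delta_t(z)\le D+V_T+m_1-m_T\le V_T+3D.$$
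Lemma 4.1 now yields $R_T(u)\le\lambda+\Lambda(V_T+5D)/\lambda$. $\square$

## 6 Adapting the Perturbation to the Geometry

It remains to find the flattest density. We first treat gradients with a fixed second-moment matrix, and then apply the minimax theorem.

Let $\mathcal S\triangleq\operatorname{conv}\{gg^\top:g\in G\}$. This set is compact and contains a positive definite matrix $\Sigma_0$. Let $E$ be the Euclidean unit ball, and let $N(A,A')$ be the number of translates of $A'$ needed to cover $A$. We use two published theorems.

**(RV)** *Rudelson and Vershynin [16, Theorem 1.3].* For a class $\mathcal F$ of real functions, let $\operatorname{fat}(t)$ be the largest size of a set $I$ admitting levels $(b_i)_{i\in I}$ with the following property. For every $I'\subseteq I$, some $f\in\mathcal F$ satisfies $f(i)\ge b_i+t$ on $I'$ and $f(i)\le b_i$ on $I\setminus I'$. Suppose $\operatorname{fat}(4t)\le\operatorname{fat}(t)/2$ for all $t>0$. Then, for every finitely supported probability measure $\mu$, every $t$-separated subset of $\mathcal F$ in $L_2(\mu)$ has size at most $\exp(C\operatorname{fat}(ct))$.

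**(AMS)** *Artstein, Milman and Szarek [17].* Every symmetric convex body $A$, with polar $A^\circ$, satisfies $\ln N(E,CA^\circ)\le C\ln N(A,E)$.

**Lemma 6.1.** *For all $\Sigma\in\mathcal S$ and $t>0$, we have $\ln N(\Sigma^{1/2}K,tE)\le C\kappa/t$.*

*Proof.* View each $x\in K$ as the function $g\mapsto\langle g,x\rangle$ on $G$. Write $\Sigma=\mathbb E_{g\sim\mu}[gg^\top]$ with $\mu$ finitely supported. The $L_2(\mu)$ distance between $x$ and $y$ is then $\|\Sigma^{1/2}(x-y)\|_2$.

Suppose $g_1,\dots,g_k$ and levels $b$ witness $\operatorname{fat}(t)\ge k$, and let $P$ be the image of $K$ under these functionals. For every $y\in b+[0,t]^k$ and $a\in\mathbb R^k$, choosing $I'=\{i:a_i>0\}$ gives a point $f\in P$ with $\langle a,f-y\rangle\ge0$. So $y$ cannot be strictly separated from $P$, and $y\in P$. Thus the $g_i$ expose a cube of side $t$, and $\operatorname{fat}(t)\le\lfloor\kappa/t\rfloor$.

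To meet the regularity condition, extend the functions to $G\sqcup\{1,2,\dots\}$ by allowing arbitrary values in $[0,\kappa/j]$ at each integer $j$. The enlarged class satisfies $\lfloor\kappa/t\rfloor\le\operatorname{fat}(t)\le2\lfloor\kappa/t\rfloor$. Hence $\operatorname{fat}(4t)\le\operatorname{fat}(t)/2$, and (RV) applies. $\square$

**Lemma 6.2.** *Let $\Sigma\in\mathcal S$ and let $\xi$ be a standard Gaussian vector. For all $t>0$,*
$$\phi(t)\triangleq-\ln\Pr\big[w(\Sigma^{1/2}\xi)\le t\big]\le C\min\{(\kappa/t)^2,(\kappa/t)^4\}.$$

*Proof.* We may assume $\Sigma$ is positive definite. The general case follows by applying the result to $(1-\varepsilon)\Sigma+\varepsilon\Sigma_0$ and letting $\varepsilon\to0$, since $\{w\le t\}$ is closed.

Let $A=\Sigma^{1/2}(K-K)$ and $U=A^\circ=\{y:w(\Sigma^{1/2}y)\le1\}$. We have $N(A,2tE)\le N(\Sigma^{1/2}K,tE)^2$. Lemma 6.1 and (AMS), applied to dilates of $A$, give
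$$\ln N(E,tU)\le C\kappa/t.\tag{3}$$
Let $\gamma$ be the standard Gaussian measure and put $a(t)=\sqrt{2\phi(t)}$. The Gaussian isoperimetric inequality implies
$$\gamma\big(tU+(a(t)+s)E\big)\ge1-\tfrac12e^{-s^2/2}\qquad(s\ge0).\tag{4}$$

We now argue as in [18]. By (3), the set $tU+a(t)E$ is covered by at most $\exp(C\kappa a(t)/t)$ translates of $2tU$. By Anderson's inequality, each translate has measure at most $\gamma(2tU)$. Together with (4) for $s=0$, this gives
$$\phi(2t)\le\ln2+C\kappa\sqrt{\phi(t)}/t.$$
The number $Q=\sup_{0<t\le\kappa}t^2\phi(t)$ is finite, because $\phi$ grows only logarithmically at zero. Multiplying the last inequality by $4t^2$, for $t\le\kappa/2$, shows that $Q\le\kappa^2\ln2+C\kappa\sqrt Q$. Therefore $Q\le C\kappa^2$, which proves the claim for $t\le\kappa$.

For larger $t$, note that $A\subseteq DE$, so $E\subseteq DU\subseteq\kappa U$. Since $a(\kappa)\le C$, inequality (4) gives $\phi((C+s)\kappa)\le e^{-s^2/2}$. Together with $\phi(t)\le\phi(\kappa)\le C$, this proves $\phi(t)\le C(\kappa/t)^4$ for $t\ge\kappa$. $\square$

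The next theorem is the core of the paper. We use Lemma 6.2 to confine an entire Brownian path, which bounds a Dirichlet eigenvalue and so produces a density.

**Theorem 6.3.** *For every $K$ and every norm, there is a $\chi$-flat density with $\chi\le C\kappa\ln^{3/2}(2d)$.*

*Proof.* Fix a positive definite $\Sigma\in\mathcal S$, and define $U$ and $\phi$ as above. Let $J=\lceil\log_2(2d)\rceil$ and $\tau=2^J$.

*Step 1: confining a Brownian path.* The Lévy–Ciesielski expansion of standard Brownian motion in $\mathbb R^d$ on $[0,\tau]$ is
$$W_s=\frac{s}{\sqrt\tau}\,\xi+\sum_{j\ge0}\sum_{i=1}^{2^j}e_{j,i}(s)\,\xi_{j,i}.$$
Here $\xi$ and the $\xi_{j,i}$ are independent standard Gaussian vectors. The tent functions satisfy $0\le e_{j,i}\le\sqrt{\tau2^{-j}}$, and for each $j$ and $s$ at most one of them is non-zero.

Set $r_j=\kappa\sqrt J$ for $0\le j\le J$, and $r_{J+l}=\kappa2^{-l/8}$ for $l\ge1$. Consider the event that
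$$\sqrt\tau\,\xi\in r_0U\qquad\text{and}\qquad\sqrt{\tau2^{-j}}\,\xi_{j,i}\in r_jU\quad\text{for all }j,i.$$
On this event the whole path stays in $\rho U$, where
$$\rho=r_0+\sum_{j\ge0}r_j\le C\kappa J^{3/2}.$$
Apply Lemma 6.2 with exponent 2 to $\xi$ and to the levels $j\le J$, and with exponent 4 to the other levels. The negative logarithm of the probability of the event is at most
$$\frac{C\tau}J+\sum_{j=0}^J2^j\,\frac{C\tau2^{-j}}J+\sum_{l\ge1}2^{J+l}\,C2^{-3l/2}\le C\tau.$$

*Step 2: an eigenvalue bound.* Let $\Omega$ be the interior of $3\rho U$. Its first Dirichlet eigenvalue is
$$\nu=\inf\Big\{\int\|\nabla f\|_2^2:\ f\in C_c^\infty(\Omega),\ \int f^2=1\Big\}.$$
Brownian motion killed on leaving $\Omega$ has the Dirichlet heat semigroup as its transition operator. At time $\tau$, this operator has norm $e^{-\nu\tau/2}$ on $L_2(\Omega)$. Testing it on the constant function gives
$$\int_\Omega\Pr[\,y+W_s\in\Omega\text{ for all }s\le\tau\,]\,dy\le e^{-\nu\tau/2}\operatorname{vol}(\Omega).$$
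By Step 1, the integrand is at least $e^{-C\tau}$ on $\rho U$. Hence $3^{-d}e^{-C\tau}\le e^{-\nu\tau/2}$. Since $\tau\ge d$, we conclude that $\nu\le C$.

Take a near-minimizer $f$, change variables by $z=\Sigma^{1/2}y/(3\rho)$, and renormalize. This gives $\psi\in C_c^\infty(\{w<1\})$ with $\int\psi^2=1$ and
$$\operatorname{tr}(\Sigma H_\psi)\le C\rho^2,\qquad\text{where }H_\psi\triangleq\int\nabla\psi\,\nabla\psi^\top.\tag{5}$$
Applying (5) to $(\Sigma+\Sigma_0)/2$ extends it to singular $\Sigma\in\mathcal S$, at the cost of a factor 2.

*Step 3: one density for all gradients.* Let $\mathcal H$ be the convex hull of the matrices $H_\psi$, over all $\psi\in C_c^\infty(\{w<1\})$ with $\int\psi^2=1$. The function $\operatorname{tr}(\Sigma H)$ is bilinear, and $\mathcal S$ is compact and convex. Sion's minimax theorem and (5) therefore give a finite convex combination $H=\sum_i\theta_iH_{\psi_i}$ with $g^\top Hg\le C\rho^2$ for every $g\in G$.

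Set $\pi=\sum_i\theta_i\psi_i^2$. By the Cauchy–Schwarz and Jensen inequalities,
$$\int|\partial_g\pi|\le2\sum_i\theta_i\sqrt{g^\top H_{\psi_i}g}\le2\sqrt{g^\top Hg}\le C\rho.\qquad\square$$

**Lower Bound.** Random linear losses force large regret, but they also have large variability. We keep them linear on the preimage of an exposed box, and make them nearly identical everywhere else.

**Theorem 6.4.** *Suppose $g_1,\dots,g_k\in G$ expose a box whose sides sum to $A$. Let $B>0$ and $T\ge k\lceil B/(2A)\rceil$. Then*
$$\bar{\mathcal R}_T(B)\ge\frac1{4\sqrt2}\min\{B,\sqrt{AB}\}.$$

*Proof.* Let the box have center $b$ and sides $a_i$. Put $n=\lceil B/(2A)\rceil$ and $\theta=B/(2An)\le1$. Define
$$K_0=\{x\in K:|\langle g_i,x\rangle-b_i|\le\theta a_i/2\text{ for all }i\},$$
$$f_{i,s}(x)=\min_{y\in K_0}\big[s(\langle g_i,y\rangle-b_i)+\|x-y\|\big],\qquad s\in\{\pm1\}.$$
Each $f_{i,s}$ is convex and 1-Lipschitz. It has two further properties:

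- (a) $f_{i,s}(x)\ge s(\langle g_i,x\rangle-b_i)$, with equality on $K_0$. This holds because $g_i\in G$.
- (b) $|f_{i,s}(x)-\operatorname{dist}(x,K_0)|\le\theta a_i/2$ for all $x$.

For each $i$, play $n$ rounds of $f_{i,s}$ with independent uniform signs $s$. Play $\operatorname{dist}(\cdot,K_0)$ in the remaining rounds. By (b), the variability is at most $n\theta A=B/2$, so it is at most $B$ after normalization.

By (a), every learner has non-negative expected loss. Let $S_i$ be the sum of the signs used with $g_i$. Every vertex of the shrunken box is the image of a point of $K_0$, so some comparator has total loss $-\sum_i\theta a_i|S_i|/2$. Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{n/2}$. The expected regret is therefore at least
$$\frac{\theta A}2\sqrt{\frac n2}=\frac{B}{4\sqrt{2n}}.$$
The claim follows from $n\le\max\{1,B/A\}$. $\square$

We can now state the characterization.

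**Theorem 6.5.** *For every convex body $K\subset\mathbb R^d$, every norm, every $B\ge D$ and every $T\ge dB/D$,*
$$\tfrac16\min\{B,\sqrt{\kappa B}\}\ \le\ \bar{\mathcal R}_T(B)\ \le\ C\min\big\{B,\ \sqrt{\kappa B}\,\ln^{3/4}(2d)\big\},$$
$$\bar{\mathcal R}_T(B)\ \le\ \mathcal R_T(B)\ \le\ C\min\big\{B,\ \sqrt{\kappa B\ln(2T)}\,\ln^{3/4}(2d)\big\}.$$
*The upper bounds hold for all $T$. Moreover,*
$$\kappa\le\beta\le C\kappa\ln(2d).$$

*Proof.* For the lower bound, apply Theorem 6.4 to a cube with $A\ge\max\{D,0.9\kappa\}$. The condition on the horizon holds because $k\le d$ and $\lceil B/(2D)\rceil\le B/D$. For the upper bounds, use the density of Theorem 6.3 in Theorems 5.1 and 5.3, together with (1).

If $g_1,\dots,g_k$ expose a cube of side $\varepsilon$, then
$$w\Big(\sum_iy_ig_i\Big)\ge\varepsilon\|y\|_1\qquad\text{for all }y\in\mathbb R^k.\tag{6}$$
Taking $y$ to be a sign vector shows that $\kappa\le\beta$.

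For the converse, the volumetric theorem of Dadush et al. [14] states that
$$\beta\le C\ln(2d)\ \sup_k\ \sup_{g_1,\dots,g_k\in G}\operatorname{vol}_k(Y)^{-1/k},\qquad Y=\Big\{y\in\mathbb R^k:w\Big(\sum_iy_ig_i\Big)\le1\Big\}.$$
Apply Lemma 6.2 with $\Sigma=\frac1k\sum_ig_ig_i^\top$ and $t=\kappa/\sqrt k$. It shows that $\kappa Y$ has standard Gaussian measure, and hence volume, at least $e^{-Ck}$. Thus $\operatorname{vol}_k(Y)^{-1/k}\le C\kappa$. $\square$

The lower bound uses a list of directions fixed in advance. So, up to logarithms, an adversary limited only by variability gains nothing from choosing its directions adaptively.

## 7 Examples

**Pairs of $p$-Norms.** In these geometries the logarithmic gap disappears.

**Corollary 7.1.** *Let $p,q\in[1,\infty]$. Let $K$ be the unit ball of $\|\cdot\|_p$, and let the losses be 1-Lipschitz in $\|\cdot\|_q$. For $B\ge D$ and $T\ge dB/D$, with universal constants,*
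$$\bar{\mathcal R}_T(B)=\Theta\Big(\min\Big\{B,\ \sqrt{B\,d^{\,1-1/p+(1/q-1/2)_+}}\Big\}\Big).$$

*Proof.* Let $m=d^{(1/q-1/2)_+}=\max_{g\in G}\|g\|_2$.

Fix $\psi_0\in C_c^\infty(-1,1)$ with $\int\psi_0^2=1$, and let $\psi(z)=\prod_i\psi_0(z_i)$. Since $\int\psi_0\psi_0'=0$, the matrix $H_\psi$ is a universal multiple of the identity. Hence $\int|\partial_g(\psi^2)|\le Cm$ for $g\in G$. On the support of $\psi$ we have $w\le2d^{1-1/p}$. Rescaling gives a $Cmd^{1-1/p}$-flat density, and Theorem 5.1 gives the upper bound.

For the lower bound, note that $(m^2/d)I\in\mathcal S$. To see this, average over coordinate vectors if $q\ge2$, and over normalized sign vectors otherwise. The set $K$ contains a cube of side $2d^{-1/p}$. By volume comparison, covering this cube requires at least $e^d$ Euclidean balls of radius $cd^{1/2-1/p}$. Lemma 6.1 then gives $\kappa\ge cmd^{1-1/p}$, and Theorem 6.5 applies. $\square$

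Within this family, a dimension-free improvement on the linear bound exists exactly when $p=1$ and $q\ge2$. The regret is then $\Theta(\sqrt B)$. The endpoint $(p,q)=(1,2)$ is the geometry of the Komlós problem.

The pair $p=q=1$ is the geometry of prediction with expert advice, and of Spencer's theorem. There, linear losses allow regret $O(\sqrt{B\ln d})$ by optimism [6]. General convex losses instead cost $\Theta(\min\{B,d^{1/4}\sqrt B\})$.

**Arbitrary Unit Balls.** If $K$ is the unit ball of $\|\cdot\|$, then $\kappa\ge c\sqrt d$. Indeed, in John's position we have $E\subseteq K$ and $I/d\in\mathcal S$. Since $N(K,E/2)\ge2^d$, Lemma 6.1 gives $d\ln2\le C\kappa\sqrt d$. So in every normed space, and for long horizons, (1) is optimal up to a constant for $2\le B\le\sqrt d$.

**A Logarithm Is Necessary.** Take $K=\prod_{j\le d}[0,1/j]$ with the norm $\|\cdot\|_\infty$, so that $w(z)=\sum_j|z_j|/j$. Given $g_1,\dots,g_k\in G$, choose $y\ne0$ such that the first $k-1$ coordinates of $\sum_iy_ig_i$ vanish. This sum has width at most $\|y\|_1/k$, so (6) shows that $\kappa=1$.

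On the other hand, the coordinate vectors expose a box with $A\ge\ln d$. For $B\ge A$ and large $T$, Theorem 6.4 gives regret $\Omega(\sqrt{B\ln d})$. Thus the exponent $3/4$ in Theorem 6.5 cannot be lowered below $1/2$.

## 8 Conclusions

We determined, up to logarithms and in every finite-dimensional geometry, how far the variability guarantee of implicit online learning can be improved. The optimal regret changes from linear to square-root growth when the variability reaches the vector balancing constant.

Several questions remain open. The best exponent of $\ln d$ in Theorem 6.5 lies between $1/2$ and $3/4$. We do not know whether the factor $\sqrt{\ln T}$ for one-sided variability is needed, and we do not characterize horizons shorter than $dB/D$. Finally, Algorithm 1 stores all past losses and its density comes from a minimax argument, so we make no claim of computational efficiency.

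## A Proofs

*Proof of Lemma 5.2.* Fix $g\in G$ and let $\eta=1/(4\chi)$. Define
$$\underline\pi(z)=\min_{|s|\le\eta}\pi(z+sg),\qquad a(z)=\frac1{2\eta}\int_{-\eta}^{\eta}\underline\pi(z+sg)\,ds.$$
For $|s|\le\eta$ we have $0\le\underline\pi(z+sg)\le\pi(z)$. Therefore $0\le a\le\pi$, and
$$|\partial_ga(z)|=\frac{|\underline\pi(z+\eta g)-\underline\pi(z-\eta g)|}{2\eta}\le2\chi\pi(z).$$
Also $\pi(z)-\underline\pi(z)\le\int_{-\eta}^{\eta}|\partial_g\pi(z+sg)|\,ds$, so
$$\int a=\int\underline\pi\ge1-2\eta\chi=\tfrac12.$$
Scale $a$ down so that $\int a=1/2$, and let $b=\pi-a$. Then $b\ge0$, $\int b=1/2$ and $\int|\partial_gb|\le3\chi$.

Expand the $r$-fold convolution:
$$\pi^{*r}=\sum_{k=0}^r\binom rk\,a^{*k}*b^{*(r-k)}.$$
In the terms with $k\ge r/4$, differentiate one factor $a$ and use $\binom rk\le4\binom{r-1}{k-1}$. Their total contribution to $|\partial_g\pi^{*r}|$ is pointwise at most
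$$8\chi\,\pi*\sum_{k=1}^r\binom{r-1}{k-1}a^{*(k-1)}*b^{*(r-k)}=8\chi\,\pi^{*r}.$$
In the remaining terms, differentiate one factor $b$. By Hoeffding's inequality, their contribution has integral at most
$$3\chi\,2^{-(r-1)}\sum_{k<r/4}\binom rk\le6\chi e^{-r/8}.$$
Hence $\int(|\partial_g\pi^{*r}|-8\chi\pi^{*r})_+\le6\chi e^{-r/8}$. The lemma follows from $\pi_r(z)=r^d\pi^{*r}(rz)$. $\square$
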